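\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Pind}{P_{\mathrm{ind}}}
\newcommand{\vi}{\boldsymbol{i}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nul}{\operatorname{nul}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
\textbf{\LARGE On the Largest Erasure Probability at Which\\[2pt]
Convolutional Codes Outperform MDS Block Codes}

\begin{center}
\parbox{13cm}{\footnotesize
\textbf{Abstract.}
Puchinger, M\"uelich and Bossert showed that (Partial) Unit Memory codes recover
an information block more often than independent block codes do, for all channel
parameters $p$ below some $p'>0$. We find the best possible $p'$ on the
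memoryless erasure channel, for fixed rate $R$ and block length $n\to\infty$.
Over all time-invariant linear feedforward encoders, with no limit on memory,
field size or decoding delay, it is $1-R+(1+o(1))\sqrt{R(1-R)\ln (n)/n}$, which
lies beyond capacity. If the encoder only has to win at a single value of $p$,
the second term is larger by a factor $\sqrt2$.}
\end{center}

\section{Introduction}

(Partial) Unit Memory ((P)UM) codes \cite{Lee,Lauer} couple neighboring blocks
and can be decoded with block decoders \cite{DS}. Following simulations such as
\cite{KB}, it was proved in \cite[Theorems 3 and 4]{PMB} that they have a higher
success probability than independently encoded blocks for all $p<p'$. How large
$p'$ can be made was not determined there. On erasure channels, MDS codes are
optimal among block codes \cite{FOK}. They have been compared with convolutional
codes in terms of correctable patterns \cite{TRS}. Random streaming codes have
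been analyzed exactly \cite{Su1}, and their crossover with MDS codes is known in
a model with random arrivals \cite{Su2}. The closest converse that we know is by
Roozbehani and Polyanskiy \cite{RP}. They relate the bit error rates of a binary
linear systematic code at two erasure probabilities, and deduce that no such
code of rate $1/2$ dominates repetition.

In this paper, we determine how far $p'$ can be raised on the erasure channel by
any time-invariant linear feedforward encoder. Fix a rational rate
$R=k/n\in(0,1)$, let $n\to\infty$, and put
\[
v:=R(1-R),\qquad \delta_n:=\sqrt{v\ln (n)/n}.
\]
The best $p'$ is $1-R+(1+o(1))\delta_n$ (Theorem~\ref{thm:all}). The supremum of
the $p$ at which some encoder beats MDS blocks is $1-R+(\sqrt2+o(1))\delta_n$
(Theorem~\ref{thm:one}). Beyond this point, independent MDS blocks are exactly
optimal. We also prove, for all $n$, a strong converse for a single information
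block that does not depend on the memory (Theorem~\ref{thm:strong}). The
converses hold over every field. The matching encoders use long memory and large
fields.

\section{Convolutional Codes on the Erasure Channel}

\subsection{Encoding and Decoding}

An $(n,k)$ \emph{encoder} over a finite field $\F$ maps information blocks
$\vi_t\in\F^k$ to code blocks
\[
\vc_t=\vi_t\G_0+\vi_{t-1}\G_1+\dots+\vi_{t-\nu}\G_\nu\in\F^n
\qquad(t\in\mathbb Z).
\]
The memory $\nu$ is finite but arbitrary; (P)UM codes have $\nu=1$. Each symbol
is erased independently with probability $p\in(0,1)$, and we write $q:=1-p$. The
\emph{success probability} $P$ is the probability that every entry of $\vi_0$ is
a finite linear combination of received symbols.

A run of $\nu$ fully erased blocks decouples the equations on its two sides, and
such runs occur almost surely in both directions. Hence $P$ is the limit, for
$t,L-t\to\infty$, of the probability that $\vi_t$ is uniquely determined in a
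terminated code of $L$ blocks. This is the quantity $P_t$ of \cite{PMB} for an
optimal erasure decoder, without boundary terms.

Let $N_x$ be binomial with parameters $n$ and $x$, and put
$\phi(j):=\Prob(N_q\ge j)$. Independent MDS blocks succeed with probability
$\Pind=\phi(k)$. An encoder \emph{wins} at $p$ if $P>\Pind$.

For comparison, take a PUM code with MDS constituents of dimensions $k+k_1$, $k$
and $k-k_1$, and the decoder analyzed in \cite{PMB}. By the proof of
\cite[Theorem 4]{PMB}, its limiting success probability exceeds $\Pind$ if and
only if $p_b(1-\Pind)^2<p_cp_a^2$, where $p_a=\phi(k+k_1)$, $p_b=\phi(k)-p_a$
and $p_c=\phi(k-k_1)-\phi(k)$. Since $\phi$ is log-concave,
$p_b/p_a\ge p_c/\Pind$. The condition therefore forces $\Pind>1/2$, and so
$p<1-R+1/n$.

\subsection{Binomial Tails}

Asymptotic statements refer to fixed $R$ and $n\to\infty$ with $k=Rn$ an
integer. They are uniform in the encoder. For a probability $x$, let
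$x_\lambda:=xe^\lambda/(1-x+xe^\lambda)$, so that
$\int_0^s x_\lambda\,d\lambda=\ln(1-x+xe^s)$. For $q<R$, define $\theta_0$ by
$q_{\theta_0}=R$, and let
\[
\delta:=R-q,\quad D:=R\ln\tfrac Rq+(1-R)\ln\tfrac{1-R}{1-q},\quad
\theta:=\ln\tfrac{\phi(k)}{\phi(k+1)},\quad \kappa:=\tfrac{e^{-nD}}{\phi(k)}.
\]
Note that $\theta_0\ge4\delta$. With $\pi_x(j):=\Prob(N_x=j)$, we have for all
integers $j$
\begin{equation}\label{eq:tilt}
\pi_q(j)=e^{-nD+\theta_0(k-j)}\pi_R(j),\qquad \phi(j)\le\phi(k)e^{\theta(k-j)},
\end{equation}
where the inequality follows from log-concavity.

\begin{lemma}\label{lem:bin}
If $\delta\ge n^{-1/2}$, then $\theta_0\le\theta\le\theta_0+O(n^{-1/2})$ and
$\kappa\le n+1$. If $\delta=c\,\delta_n$ with $c=\Theta(1)$, then
$\theta\sim\delta/v$, $\kappa=O(\sqrt{\ln n})$ and
$\E(N_q-k)^+=n^{(1-c^2)/2+o(1)}$.
\end{lemma}

\begin{proof}
The numbers $\pi_R(k+i)$ decrease in $i\ge0$, and $\pi_R(k)\ge1/(n+1)$. By
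\eqref{eq:tilt}, this gives $\theta\ge\theta_0$ and $\kappa\le n+1$. They are
$\Theta(n^{-1/2})$ for $0\le i\le2\sqrt n$. So for $a=0$ and
$a=\lfloor\sqrt n\rfloor$,
\[
\phi(k+a)=\Theta\big(e^{-nD-\theta_0a}n^{-1/2}/(1-e^{-\theta_0})\big).
\]
Thus $\kappa=O(\theta_0\sqrt n)$, and $\phi(k+a)\le\phi(k)e^{-\theta a}$ yields
the upper bound on $\theta$. If $\delta=c\,\delta_n$, then
$\theta_0\sim\delta/v$ and $nD\sim\frac12c^2\ln n$, and the same summation gives
$\E(N_q-k)^+=\Theta(e^{-nD}n^{-1/2}\theta_0^{-2})$.
\end{proof}

\section{New Codes}

We spread a few information symbols over many blocks, so that the surplus of
well-received blocks pays for them. Write $k=k_0+k_1$ and $n=n_0+n_1$, with
$1\le k_0\le n_0$, $k_1\ge1$ and $n_1\ge0$. Split
$\vi_t=(\vi_t^*,\vi_t^\diamond)\in\F^{k_1}\times\F^{k_0}$. Let $\G^\diamond$
generate an $(n_0,k_0)$ MDS code over a finite field $\F_0$, let
$\F=\F_0(\zeta)$, and set
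\begin{equation}\label{eq:code}
\vc_t=(\vi_t^\diamond\G^\diamond,\boldsymbol0)
+\sum_{s=0}^\nu\vi^*_{t-s}\G^*_s,\qquad
(\G_s^*)_{a,j}=\zeta^{(ns+j-a+n)^2}.
\end{equation}
Combining local and global checks is familiar from partial-MDS codes \cite{BHH}.
The use of powers of $\zeta$ follows the superregular matrices of \cite{ANP},
and decoding a window without a known state is the idea of complete MDP codes
\cite{TRS}.

Let $N^0_t$ and $N^1_t$ count the received symbols among the first $n_0$ and the
last $n_1$ positions of block $t$. Put $Z_t:=(N_t^0-k_0)^++N_t^1$.

\begin{lemma}\label{lem:code}
Suppose that $\E Z_0>k_1$ at erasure probability $p_0$, and let $\eps>0$. If
$\nu$ and then the degree of $\zeta$ are chosen large enough, the encoder
\eqref{eq:code} satisfies $P\ge\Prob(N^0_0\ge k_0)-\eps p^n$ for all $p\le p_0$.
\end{lemma}

\begin{proof}
Let $d:=\E Z_0-k_1$ at $p_0$, and fix an integer $Q\ge(k_1+2)/d$. Write
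$\Sigma(I):=\sum_{t\in I}(Z_t-k_1)$ and consider the event
\begin{equation}\label{eq:good}
\Sigma(I)\ge d|I|-\nu\quad\text{for all intervals }I\subseteq[-Q\nu,Q\nu].
\end{equation}
By Hoeffding's inequality, it fails with probability $e^{-\Omega(\nu)}$,
uniformly in $p\le p_0$. Failure also needs more than $\nu$ erasures, so for
$\nu\ge2n$ it has probability at most $(n(2Q\nu+1)p)^{2n}$. For large $\nu$, the
geometric mean of the two bounds is at most $\eps p^n$. It remains to show that
under \eqref{eq:good} the blocks $\vi^*_{-\nu},\dots,\vi_0^*$ are determined,
since $N_0^0\ge k_0$ then gives $\vi_0^\diamond$.

Choose $t_1\in[-Q\nu,0]$ maximizing $\Sigma([t_1,0))$ and $t_2\in[0,Q\nu]$
maximizing $\Sigma((0,t_2])$. Both maxima are at least $(k_1+1)\nu$. So an
interval $I\subseteq[t_1,t_2]$ has $\Sigma(I)\ge-\nu$, $\Sigma(I)\ge0$ or
$\Sigma(I)\ge k_1\nu$, according to whether it contains neither, one or both of
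$t_1,t_2$.

The parity checks of the zero-padded MDS code that are supported on the received
positions of block $t$ form a space of dimension $Z_t$. Take a basis over $\F_0$
whose vectors have distinct first nonzero positions $j$. Applying it to $\vc_t$
gives $Z_t$ equations $(t,j)$ in the unknowns $(u,a)$, the entries of the
$\vi_u^*$. We use $t\in[t_1,t_2]$ and $u\in[t_1-\nu,t_2]$. The coefficient of
$(u,a)$ in $(t,j)$ is zero unless $0\le t-u\le\nu$. In that case it is a
polynomial in $\zeta$ over $\F_0$ whose lowest term has degree
$((nt+j)-(nu+a)+n)^2$.

In the three cases above, the number of $u$ with
$[u,u+\nu]\cap[t_1,t_2]\subseteq I$ is $(|I|-\nu)^+$, $|I|$ and $|I|+\nu$. Hence
Hall's condition holds, and all unknowns can be matched to distinct equations.
Consider the determinant of the matched square submatrix. Uncrossing two matched
pairs preserves $0\le t-u\le\nu$ and strictly lowers the sum of the lowest
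degrees. So the order-preserving matching contributes the unique lowest term.
The determinant is thus a nonzero polynomial, of degree bounded in terms of
$n,\nu,Q$. It does not vanish if $\zeta$ has larger degree.
\end{proof}

\begin{theorem}\label{thm:code}
Let $2\le k<n$ and $\E(N_{1-p_0}-k+1)^+>1$. Then some $(n,k)$ encoder wins at
every $p\le p_0$. The condition always holds for some $p_0>1-R$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:code} with $k_1=1$ and $n_1=0$ gives
$P-\Pind\ge\binom n{k-1}q^{k-1}p^{n-k+1}-\eps p^n$. For small $\eps$, this is
positive on $(0,p_0]$. Finally, $\E(N_R-k+1)^+>\E(N_R-k+1)=1$.
\end{proof}

For the parameters $(15,5)$ used in \cite{PMB}, we can take $p_0=0.69$, whereas
$1-R=2/3$.

\section{New Bounds on the Success Probability}

In this section, $q<R$. We take time indices modulo some $L>2\nu$ (tail-biting)
and write $P_L$ for the resulting success probability. A finite linear relation
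survives reduction modulo $L$, so $\liminf_L P_L\ge P$. In particular, a winning
encoder has $P_L>\Pind$ for large $L$. No constant below depends on $L$, $\nu$
or $\F$.

Let $V_t$ be the space of linear forms in $\vi_t$. The symbol at a
\emph{position} $e=(j,t)$, of \emph{type} $j\in\{1,\dots,n\}$, is a form
$g_e\in\bigoplus_sV_s$. For a set $S$ of positions, let
\[
M(S):=\langle g_e:e\in S\rangle,\quad K_t(S):=M(S)\cap V_t,\quad
K(S):=\textstyle\bigoplus_tK_t(S),\quad f(S):=\dim K_0(S).
\]
Adding a position raises $f$ by $0$ or $1$. Let $S_x$ contain each position
independently with probability $x$, coupled so that $S_x$ increases with $x$.
Then $P_L=\Prob(f(S_q)=k)$. We define the \emph{loss} and the \emph{redundancy}
\[
\ell(x):=\tfrac1L\E\big[|S_x|-\dim K(S_x)\big]=nx-\E f(S_x),\qquad
\rho(x):=\tfrac1L\E\big[|S_x|-\dim M(S_x)\big].
\]
We have $\ell\ge\rho>0$ on $(0,1)$. The bound $\ell\ge0$ is the block version of
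\cite[Proposition 3]{RP}. A \emph{transversal} $J$ consists of one position of
each type. Differentiation gives
$\rho'(x)=\sum_{e\in J}\Prob(g_e\in M(S_x\setminus e))$, so $\rho$ is convex.

\subsection{A Strong Converse for One Block}

The following inequality tensorizes in the same way as Maurey's property
$(\tau)$ \cite{Maurey}.

\begin{lemma}\label{lem:path}
Let $S$ contain each element $e$ of a finite set independently with probability
$q^e$. Let $y^e:[0,\vartheta]\to[0,1]$ be nondecreasing functions with
$\int_0^sy^e(\lambda)\,d\lambda\ge\int_0^sq^e_\lambda\,d\lambda$ for all
$s\le\vartheta$. If adding an element always raises $g$ by an amount in $[0,1]$,
then
\[
\ln\E e^{\vartheta g(S)}\le\int_0^\vartheta\E_\lambda\,g(S)\,d\lambda,
\]
where $\E_\lambda$ uses the probabilities $y^e(\lambda)$.
\end{lemma}

\begin{proof}
We prove $\ln\E\exp\int g_\lambda\,d\lambda\le\int\E_\lambda g_\lambda\,d\lambda$
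for families $g_\lambda$ of such functions. For a single element $e$, let
$d(\lambda)\in[0,1]$ be the increment of $g_\lambda$, and $s:=\int d$. Since
$y^e$ is nondecreasing,
$\ln(1-q^e+q^e\exp s)\le\int_0^sy^e\le\int_0^\vartheta y^ed$, which is the claim.
Averaging over one element leaves a family of the same kind, so we can treat the
elements one at a time.
\end{proof}

\begin{theorem}\label{thm:strong}
For $p>1-R$, every $(n,k)$ encoder has $P\le e^{-nD}$. More precisely,
\[
P_L\le\exp\Big(-nD-\int_q^R\ell(x)\,dx\Big).
\]
\end{theorem}

\begin{proof}
We have $P_L\le e^{-\theta_0k}\E e^{\theta_0f(S_q)}$. Lemma~\ref{lem:path} with
$y^e(\lambda)=q_\lambda$ bounds the logarithm of the right-hand side by
$-\theta_0k+\int_0^{\theta_0}(nq_\lambda-\ell(q_\lambda))\,d\lambda
=-nD-\int_q^R\frac{\ell(x)}{x(1-x)}\,dx$.
\end{proof}

Time invariance is essential here. A time-varying encoder can abandon some
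blocks and protect the others by one long code, which gives an average success
probability close to $q/R$.

\subsection{Encoders with Small Loss}

For $S=S_x$ and any position $e$, let
$T_e:=\{t:K_t(S\cup e)\ne K_t(S\setminus e)\}$. Thus $t\in T_e$ if and only if
$g_e$ lies in $M(S\setminus e)+V_t$ but not in $M(S\setminus e)$. The set $T_e$
is independent of the event $e\in S$. We call $e\in S$ \emph{plain} if
$|T_e|=1$, and write $Y$ for the set of non-plain elements of $S$.

If $e\in S$ and $g_e\notin M(S\setminus e)$, let $\varphi_e$ be the functional
on $M(S)$ that is $1$ on $g_e$ and $0$ on $M(S\setminus e)$. These functionals
are linearly independent, and $t\in T_e$ if and only if $\varphi_e$ is nonzero
on $K_t(S)$. For $Y\subseteq S'\subseteq S$, it follows that
\begin{equation}\label{eq:plain}
K_t(S')=\{g\in K_t(S):\varphi_e(g)=0\text{ for all }e\in S\setminus S'
\text{ with }T_e=\{t\}\}.
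\end{equation}
In particular, $|S'|-\dim K(S')\le|S|-\dim K(S)$. By symmetry,
$\E f(Y)\le\E|Y|/L$.

\begin{lemma}\label{lem:struct}
Let $[a,b]\subseteq[R/2,R]$ and $m=m[a,b]:=(b-a)^{-2}\int_a^b\ell$. There are a
point $x\in[a,b]$ and a transversal $J$ such that, with constants depending only
on $R$,
\[
\ell(x)=O((b-a)m),\quad\rho'(x)=O(m),\quad \E|Y|/L=O(m),\quad
\E f(S_x\setminus J)=O(m).
\]
\end{lemma}

\begin{proof}
Let $\Delta:=(b-a)/3$. Some $a'\in[a,a+\Delta]$ has $\ell(a')\le9\Delta m$. Let
$x$ minimize $\ell(x)+10m(x-a')$ on $[a',a'+\Delta]$. Then $\ell(x)\le9\Delta m$.
Also, $x$ is not the right endpoint, so $\ell'(x)\ge-10m$. By convexity,
$\rho'(x)\Delta^2/2\le\int_x^b\rho\le9\Delta^2m$.

If $e\in S$ has $T_e=\emptyset$, then $g_e\in M(S\setminus e)$ or $\varphi_e$
vanishes on $K(S)$. The mean number of such $e$ is thus at most
$L(x\rho'(x)+\ell(x))$. Differentiating $\E\dim K(S_x)$ gives
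$\E\sum_{e\in S}(|T_e|-1)=-Lx\ell'(x)$. The third claim now follows from
\[
|Y|\le\sum_{e\in S}(|T_e|-1)+2\,|\{e\in S:T_e=\emptyset\}|.
\]

Fix $e$, and let $r_t:=\Prob(T_e=\{t\})$ and $\eps_e:=1-\sum_tr_t$. For a set
$I$ of times, the event that $g_e\in M(S\setminus e)+V_t$ for some $t\in I$ is
increasing. If it holds for $I$ and for its complement, then $|T_e|\ne1$.
Increasing events are positively correlated \cite{Harris}, so
\[
\Big(\sum_{t\in I}r_t\Big)\Big(\sum_{t\notin I}r_t\Big)\le\eps_e.
\]
If $\eps_e<1/10$, then one $r_t$ exceeds half of the total. Otherwise both
factors could be made at least a quarter of the total, and their product would
be at least $\frac3{16}\cdot0.81$. In every case, the $r_t$ other than the
largest sum to at most $10\eps_e$.

For each type, put into $J$ a shift whose largest $r_t$ is at $t=0$. By
\eqref{eq:plain} and shift invariance,
\[
\E f(S\setminus J)\le\E f(Y)+\sum_{e\notin J}\Prob(T_e=\{0\})
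\le\frac{\E|Y|}L+10\sum_{e\in J}\eps_e
=\Big(1+\frac{10}x\Big)\frac{\E|Y|}L.\qedhere
\]
\end{proof}

The next lemma turns these averages into a statement about the generator
matrices. Let $\Pi$ be the projection onto $V_0$.

\begin{lemma}\label{lem:rigid}
Let $x\in[R/2,R]$ and $\ell(x)=o(1)$. For large $n$, there is a transversal $J'$
such that $W:=\langle\Pi g_e:e\notin J'\rangle$ and $w:=\dim W$ satisfy
\[
w\le\frac{4\,\E|Y|}{xL},\qquad
\E\dim(K_0(S_x)\cap W)\ge\Big(x+\frac{1-x}3\Big)w.
\]
\end{lemma}

\begin{proof}
At most one position of each type has $\Prob(0\in T_e)>0.6$. Otherwise, by shift
invariance, $\Prob(0,s\in T_e)\ge0.2$ for some $e$ and $s\ne0$. If $0,s\in T_e$
and $e\notin S$, then $M(S)/K(S)\subseteq\bigoplus_tV_t/K_t(S)$ contains a
vector with support exactly $\{0,s\}$. Among the shifts for which this happens,
at least a third have pairwise disjoint supports. Hence
$\ell(x)\ge(1-x)/15$, a contradiction. We can therefore choose
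$J'=\{(j,s_j)\}_j$, with $0\le s_j<L$, such that $\Prob(0\in T_e)\le0.6$ for all
$e\notin J'$.

Only positions $e=(j,s)$ with $0\le s\le\nu$ can have $\Pi g_e\ne0$. For such an
$e\notin J'$, let $W_e$ be spanned by the $\Pi g_{(j,s')}$ with $0\le s'<s$ if
$s<s_j$, and with $s<s'\le\nu$ if $s>s_j$. We say that $S'$ \emph{resolves} $e$
if $\Pi g_e\in K_0(S')+W_e$. For every random $S'$ with shift-invariant law and
$Y\subseteq S'\subseteq S$, we claim that
\begin{equation}\label{eq:flag}
\Prob(e\in S'\text{ and }S'\text{ does not resolve }e)\le2\ell(x).
\end{equation}
Indeed, take the $t\in[0,L-\nu)$ for which the shift of this event by $t$ occurs.
For each, choose a functional $\psi_t$ of the $V_t$-component that kills
$K_t(S')$ and the shift of $W_e$, but not $g_{(j,s+t)}$. The matrix
$(\psi_t(g_{(j,s+t')}))_{t,t'}$ is triangular with nonzero diagonal. So the
number of these $t$ is at most $\dim M(S')/K(S')\le|S|-\dim K(S)$. Taking
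expectations proves \eqref{eq:flag}.

First take $S'=S$. Then $S\cup e$ resolves $e$ with probability $1-o(1)$, so
$S\setminus e$ does with probability at least $0.4-o(1)$. Thus $S$ resolves $e$
with probability at least $x+(1-x)/3$.

Next, mark the positions of type $j$ independently with probability $x/10$, and
let $S'$ consist of $Y$ and the marked elements of $S$. Suppose that $e$ is
marked, $e\in S$ and $0\notin T_e$. By \eqref{eq:plain}, $K_0(S')=K_0(Y)$ unless
another marked position $e'$ has $T_{e'}=\{0\}$. On average, at most one
position of type $j$ has $T_{e'}=\{0\}$. Hence \eqref{eq:flag} gives
\[
\tfrac x{10}\,\Prob(Y\text{ resolves }e)
\ge0.4x\cdot\tfrac x{10}-\big(\tfrac x{10}\big)^2-2\ell(x),
\]
so $Y$ resolves $e$ with probability at least $x/4$.

List the positions so that those defining $W_e$ precede $e$. The span of the
$\Pi g_e$ grows at exactly $w$ steps. Modulo $K_0(S')$, it can grow only at
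those of these steps that $S'$ does not resolve. So $\dim(K_0(S')\cap W)$ is at
least the number of resolved steps. The choices $S'=Y$ and $S'=S$ give the two
claims.
\end{proof}

\subsection{Winning Encoders Have Small Loss}

Theorem~\ref{thm:strong} exceeds $\Pind$ by the factor $\kappa$. To remove this
factor, we treat the positions of a transversal $J$ separately. Let $A_j$ be the
first $j$ elements of $J$ in a uniformly random order. Put
$O_y:=S_y\setminus J$, and realize $N_y$ as $|S_y\cap J|$. Define
\[
h(A,O):=f(A\cup O)-|A|,\qquad H(j,y):=\E h(A_j,O_y).
\]
Then $\E H(N_y,y)=-\ell(y)$. Counting dimensions gives
\[
H(j,y)=H(0,y)-\alpha(j,y)-\beta(j,y).
\]
Here $\alpha$ is the mean nullity of $(g_e)_{e\in A_j}$ modulo $M(O_y)$, and
$\beta$ is its mean rank modulo $M(O_y)+V_0$. We interpolate linearly in $j$ and
set $\alpha=\beta=0$ for $j<0$.

Both $\alpha$ and $\beta$ increase in $j$. By submodularity, $\alpha$ is convex
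in $j$, with right derivative $\alpha'$ increasing in $y$, and $\beta$ is
concave in $j\ge0$ and decreasing in $y$. The function $H$ decreases in $j$ and
increases in $y$. For $0<j_0<n$ and all $j\le n$, we obtain
\begin{equation}\label{eq:tangent}
H(j,y)\le H(j_0,y)+\alpha'(j_0,y)(j_0-j)+\beta(n,y)(j_0-j)^+/j_0.
\end{equation}
Moreover,
\begin{equation}\label{eq:slopes}
y\beta(n,y)\le\E\beta(N_y,y)\le H(0,y)+\ell(y),\qquad
\alpha'(j,y)\le2\rho'(y)/n\quad(j\le ny-2).
\end{equation}
The last bound holds because $\rho'(y)/n$ is the mean of $\alpha'(\cdot,y)$ at a
binomial variable with parameters $n-1$ and $y$, whose median is at least $ny-2$.

Let $N^*$ be the least $j$ with $f(A_j\cup O_q)=k$, or $\infty$ if there is none.
Then
\begin{equation}\label{eq:hit}
P_L=\E\phi(N^*),\qquad h(A_j,O_q)\ge k-\max\{j,N^*\}\quad\text{for all }j.
\end{equation}

\subsubsection{Far from Capacity}

\begin{lemma}\label{lem:far}
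There is a constant $C_R$ such that, if $\delta\ge C_R\delta_n$ and
$P_L>\Pind$, then $m[a,b]=o(1)$ for some interval $[a,b]\subseteq[R/2,R]$.
\end{lemma}

\begin{proof}
Let $\gamma:=4\sqrt{\ln(n)/n}$, $r:=R-\gamma$ and $j_0:=n(R-2\gamma/3)$. We
claim that, for $0\le i\le n$,
\begin{equation}\label{eq:farclaim}
\phi(i)\le(1+2n^{-3})\,\phi(k)\,\E e^{\theta(k-\max\{N_r,i\})}.
\end{equation}
For $i\ge j_0$, this follows from \eqref{eq:tilt} and
$\Prob(N_r>j_0)\le n^{-3}$. For $i<j_0$, the maximum of $\pi_q$ on $[i,n]$ is
attained at some $j\le j_0$. By \eqref{eq:tilt} and Lemma~\ref{lem:bin},
\[
\phi(i)\le(n+1)\pi_q(j)\le(n+1)^2\phi(k)e^{\theta(k-j)}\pi_R(j).
\]
As $\pi_R(j)/\pi_r(j)\le\exp(-(1+o(1))n\gamma^2/(6v))\le n^{-3}$ for $j\le j_0$,
the claim follows.

Define $\tau$ by $q_{\theta-\tau}=r$, so that $0<\tau=O(\gamma)$. Let $\tilde S$
have density $q_{-\tau}$ on $J$ and $q$ elsewhere. From \eqref{eq:hit},
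\eqref{eq:farclaim} and a change of measure on $J$, we get
\begin{equation}\label{eq:farmgf}
\ln\frac{P_L}{\Pind}\le2n^{-3}+\ln\E e^{\theta f(\tilde S)}
-n\int_0^\theta q_{\lambda-\tau}\,d\lambda.
\end{equation}
Let $\omega:=\min\{\theta_0,1\}/4$ and $[a,b]:=[r_{-\omega},r]$, an interval of
length $\Theta(\omega)$. Take $m$ and $J$ from Lemma~\ref{lem:struct}. We apply
Lemma~\ref{lem:path} with the following paths. At all positions, use $q_\lambda$
for $\lambda<\theta-2\omega$ and $q_{\lambda-\tau}$ for $\lambda>\theta-\omega$.
In between, use a constant $\bar x$ on $J$ and a constant $\bar y$ elsewhere,
chosen so that the total integrals are $\int_0^\theta q_{\lambda-\tau}\,d\lambda$
and $\int_0^\theta q_\lambda\,d\lambda$, respectively.

These two integrals differ by at most $\tau(q_\theta-q_{-\tau})=O(\gamma\omega)$.
So $\bar x\le\bar y$, and both are within $O(\gamma)$ of the mean of $q_\lambda$
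on the middle part. If $C_R$ is large, then $\gamma/\omega$ is small, and the
paths are nondecreasing. The integral condition is clear on the outer parts, and
follows on the middle part by concavity.

It remains to integrate the mean of $h$ along the paths. The first part
contributes at most $0$, and the last part at most
$-\int_a^b\ell=-\Omega(\omega^2m)$. On the middle part, convexity of $\alpha$,
concavity of $\beta$ and \eqref{eq:slopes} give
\[
\E H(N_{\bar x},\bar y)\le-\ell(\bar y)+(\bar y-\bar x)\rho'(\bar y)
+(1-\bar x/\bar y)\big(H(0,\bar y)+\ell(\bar y)\big)\le O(\gamma m).
\]
Here we used that $\bar y\le a$ and that $\rho'$ and $H(0,\cdot)$ increase. For
large $C_R$, the right-hand side of \eqref{eq:farmgf} is therefore at most
$2n^{-3}-\Omega(\omega^2m)$. It is positive, so $m=O(n^{-2})$.
\end{proof}

\subsubsection{Close to Capacity}

For $\delta=O(\delta_n)$, there is no room for the shift by $\gamma$. We use an
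exact version of \eqref{eq:farclaim} instead, together with a comparison for
sets of fixed size.

\begin{lemma}\label{lem:slice}
Let $j\le k$ and $0\le\lambda\le n^{-1/2}\ln n$. Let $A$ be a random $j$-subset
of $J$ whose law changes by a factor of at most $e^\lambda$ when one element is
exchanged. Put $z:=\lambda j(n-j)/n+n^{1/3}$. Then $A$ can be coupled with the
random order so that $A\supseteq A_{\lceil (j-z)^+\rceil}$, except with a
probability that decays faster than every power of $n$.
\end{lemma}

\begin{proof}
Reveal the elements of $A$ in random order, and let $C$ be the set revealed so
far. For $e\notin C$, double counting the exchanges gives
$(j-|C|)\Prob(e\notin A\mid C)\le\exp(\lambda)(n-j)\Prob(e\in A\mid C)$. So $e$
comes next with probability at least $1/(n-|C|+\Lambda)$, where
$\Lambda:=(\exp(\lambda)-1)(n-j)$.

We can thus generate $A$ in continuous time. Every element has an exponential
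clock of rate $1$ and joins $C$ when it rings. In addition, at total rate
$\Lambda$, a suitably distributed element outside $C$ is added. We stop when
$|C|=j$. The clocks define the random order.

Until we stop, the number of elements of $C$ whose clocks have not rung is an
infinite-server queue $U(t)$, with arrival rate $\Lambda$ and service rate $1$.
So $U(t)$ is Poisson with mean $\Lambda(1-e^{-t})$. Let
$1-e^{-t_0}=j/n+n^{-1/3}$. We stop before $t_0$ except with probability
$\exp(-2n^{1/3})$. For $t\le t_0$, the mean of $U(t)$ is $O(\sqrt n\ln n)$ and at
most $z-n^{1/3}/2$. Hence $U$ exceeds $z$ before $t_0$ with probability at most
$\Lambda\int_0^{t_0}\Prob(U(t)>z-1)\,dt\le\exp(-\Omega(n^{1/6}/\ln n))$.
\end{proof}

\begin{lemma}\label{lem:near}
Fix $0<\eps<1/10$ and $C\ge1$. Let $\delta=c\,\delta_n$ with $1\le c\le C$, and
$B_0:=n^{(1-(1-5\eps)c^2)/2}$. If $P_L>\Pind$, then
$m[q+\eps\delta/2,\,q+\eps\delta]=O(B_0/\delta)$.
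\end{lemma}

\begin{proof}
Take $m$, $x$ and $J$ from Lemma~\ref{lem:struct} for this interval. Let
$\eps_1\le\eps/8$ be a small positive constant, chosen below. Put
$\eps_2:=\eps_1^2/8$, $\eta:=\eps_2\delta$ and $\hat x:=q+\eps_1\delta$. For
$u\in[0,1]$, define
\[
y(u):=q+\delta\max\{\eps_1,u-2\eps_2\},\qquad j(u):=n(q+u\delta-\eta),\qquad
B:=\int_0^{\eps+2\eps_2}\ell(y(u))\,du.
\]
Then $m\le4B/(\eps^2\delta)$ and $\ell(\hat x)\le B/\eps_1$. It suffices to show
$B=O(B_0)$. Write $j_y:=n(y+\eta)$, so that $j(u)=j_{y(u)}$ for
$u\ge\eps_1+2\eps_2$.

\emph{Step 1: Slopes.} By \eqref{eq:slopes} and Lemma~\ref{lem:struct}, for
large $n$,
\begin{equation}\label{eq:C0}
\alpha'(j_{\hat x},\hat x)+\beta(n,\hat x)/j_{\hat x}\le C_0B/(n\delta),
\end{equation}
where $C_0$ depends only on $R$ and $\eps$. We choose $\eps_1$ with
$16C_0\eps_1^2\le1$. Let
\[
\sigma:=\int_0^1\alpha'(j(u),y(u))\,du,\qquad
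\sigma':=\beta(n,\hat x)/j(0)=O(B/(n\delta)).
\]
Both are $o(1)$. Indeed, Theorem~\ref{thm:strong} gives
$\int_q^R\ell\le\ln\kappa=o(n\delta^2)$. By convexity, $\rho'(R-\eta/2)=o(n)$,
so $\sigma=o(1)$ by \eqref{eq:slopes}. We also get $m=o(n)$. Since $\ell'\le n$
and $\ell$ has mean $o(n\delta)$ on $[q,\hat x]$, we have $\ell(\hat x)=o(n)$.
Now \eqref{eq:slopes} gives $\sigma'=o(1)$.

\emph{Step 2: Mean values.} We show that
\begin{equation}\label{eq:Gamma}
\Gamma:=\int_0^1H(j(u),y(u))\,du\le-B/2+2B_0.
\end{equation}
Let $j^*:=n(R-\eps\delta)$ and $B':=\max\{0,-H(j^*,\hat x)\}$. For
$y\in[\hat x,R]$, the event $\mathcal G:=\{N_y\le j_y\}$ has probability
$1-o(1)$. If $y\le q+\eps\delta$, monotonicity and the Chernoff bound give
\begin{equation}\label{eq:low}
-H(N_y,y)\le B'+(N_y-j^*)^+,\qquad
\E(N_y-j^*)^+\le\sqrt n\,n^{-(1-2\eps)^2c^2/2+o(1)}\le B_0.
\end{equation}
We have $\Prob(\mathcal G)H(j_y,y)\le\E[H(N_y,y);\mathcal G]
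=-\ell(y)-\E[H(N_y,y);\mathcal G^c]$. Therefore
\begin{equation}\label{eq:H1}
H(j_y,y)\le-\ell(y)+o(B')+2B_0\qquad(\hat x\le y\le q+\eps\delta).
\end{equation}

For general $y\in[\hat x,R]$, let
$\chi:=\beta(N_y,\hat x)-\beta(N_{\hat x},\hat x)$. By concavity,
$0\le\chi\le\beta(n,\hat x)(N_y-N_{\hat x})/\max\{N_y,1\}$. The ratio has second
moment $O(\delta^2)$, so $\E\chi^2=O(B^2)$. The shifts of $J$ partition the
positions. By submodularity, the rank gained from $S_{\hat x}$ to $S_y$ is at
most the sum of the ranks gained within each shift separately. Thus
$\E f(S_y)\le ny-\E[\alpha(N_y,\hat x)-\alpha(N_{\hat x},\hat x)]$, that is,
\begin{equation}\label{eq:gain}
\E[H(N_y,y)-H(N_y,\hat x)]\le\ell(\hat x)+\E\chi=O(B).
\end{equation}
The integrand on the left is nonnegative, and
$H(N_y,\hat x)\le H(N_{\hat x},\hat x)-\chi$. Hence
\[
\E[H(N_y,y);\mathcal G]
\le\ell(\hat x)+\E\chi+\E[H(N_{\hat x},\hat x)-\chi;\mathcal G]
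=\E[\chi-H(N_{\hat x},\hat x);\mathcal G^c].
\]
By the Cauchy--Schwarz inequality and \eqref{eq:low} at $\hat x$,
\begin{equation}\label{eq:H2}
H(j_y,y)\le o(B+B')+2B_0\qquad(\hat x\le y\le R).
\end{equation}
If $y\ge R-\eps\delta/2$, then $j^*\le N_y\le j_y$ with probability at least
$1/2$. So \eqref{eq:gain} yields a $j\in[j^*,j_y]$ with
$H(j,y)\le H(j,\hat x)+C_1B$, for a constant $C_1$. Thus
$H(j_y,y)\le H(j^*,\hat x)+C_1B$. Together with \eqref{eq:H2}, this gives
\begin{equation}\label{eq:H3}
H(j_y,y)\le-(B'-C_1B)^++o(B+B')+2B_0\qquad(R-\eps\delta/2\le y\le R).
\end{equation}
For $u\le\eps_1+2\eps_2$, we have $0\le j_{\hat x}-j(u)\le2\eps_1n\delta$. By
\eqref{eq:tangent} and \eqref{eq:C0}, replacing $j(u)$ by $j_{\hat x}$ on this
range lowers $\Gamma$ by at most $4\eps_1^2C_0B\le B/4$. Integrating
\eqref{eq:H1}, \eqref{eq:H2} and \eqref{eq:H3}, we obtain
\[
\Gamma\le-\tfrac34B-\tfrac\eps4(B'-C_1B)^++o(B+B')+2B_0,
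\]
which implies \eqref{eq:Gamma}.

\emph{Step 3: Exponential moments.} Fix an integer $0\le j\le k$. We have
$q_{\theta u}=q+(1+o(1))u\delta$ and
\[
\int_0^s(y(u)-q)\,du\ge\delta\big(s^2/2+\min\{s,\eps_1\}^2/4\big).
\]
So Lemma~\ref{lem:path} applies outside $J$, with the path $y(\lambda/\theta)$.
Writing $h_u(A):=\E h(A,O_{y(u)})$, we get
\[
\ln\E e^{\theta h(A_j,O_q)}
\le\ln\E\exp\Big(\theta\int_0^1h_u(A_j)\,du\Big)
=\theta\int_0^1\E_{\mu_s}h_s\,ds.
\]
Here $\mu_s$ is the law on $j$-subsets proportional to
$\exp(\theta\int_s^1h_u\,du)$, and the equality follows by differentiating in
the lower limit. Lemma~\ref{lem:slice} applies to $\mu_s$ with
$\lambda=\theta(1-s)$. Since $j(n-j)/n\le nv+k-j$, we have
\[
j-z\ge j(s)+n\eta/4-\xi_j,\qquad\text{where }\xi_j:=(2(k-j)-n\eta/4)^+.
\]
The function $h_s$ is decreasing and varies by at most $n$. Hence
$\E_{\mu_s}h_s\le H(j(s)+n\eta/4-\xi_j,y(s))+B_0$. By \eqref{eq:tangent},
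\begin{equation}\label{eq:level}
\ln\E e^{\theta h(A_j,O_q)}
\le\theta\big(\Gamma+B_0-\sigma n\eta/4+(\sigma+\sigma')\xi_j\big).
\end{equation}

\emph{Step 4: Summation.} By log-concavity, $\phi(j)e^{\theta(j-k)}/\phi(k)$
increases to $1$ on $0\le j\le k$. Let $N'$ be an independent variable on
$\{0,\dots,k\}$ with this distribution function. Then
$\phi(i)\le\phi(k)e^{\theta(k-i)}\Prob(N'\le i)$ for all $i\ge0$. By
\eqref{eq:hit},
\begin{equation}\label{eq:exact}
P_L\le\Pind\cdot\E e^{\theta h(A_{N'},O_q)}.
\end{equation}
The Chernoff bound for $\phi$ with parameter $\theta_0-s$ gives
$\Prob(k-N'\ge a)\le\kappa\,e^{-sa+ns^2/8}$ for $a\ge0$ and $0\le s\le\theta_0$.
Take $s=\eta/4$ and recall that $\ln\kappa=o(n\eta^2)$. This gives
$\Prob(\xi_{N'}>t)\le o(1)e^{-\eta t/8}$ for $t\ge0$. Since
$\theta(\sigma+\sigma')=o(\eta)$ and $1/\eta\le n\eta$, it follows that
\[
\ln\E e^{\theta(\sigma+\sigma')\xi_{N'}}=o\big(\theta(\sigma+\sigma')n\eta\big).
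\]
Recall that $\sigma'n\eta=O(B)$. Combining \eqref{eq:Gamma}, \eqref{eq:level}
and \eqref{eq:exact}, we obtain $0<\ln(P_L/\Pind)\le\theta(-B/3+3B_0)$. Hence
$B\le9B_0$.
\end{proof}

\section{Application: The Best Crossover with MDS Block Codes}

We fix a rational $R\in(0,1)$ and let $n\to\infty$ with $k=Rn$ an integer. The
suprema below run over all finite fields and all memories.

\subsection{Winning at All Smaller Erasure Probabilities}

\begin{theorem}\label{thm:all}
The supremum of the $p'$ for which some $(n,k)$ encoder wins at every $p<p'$ is
\[
1-R+(1+o(1))\sqrt{R(1-R)\ln(n)/n}.
\]
\end{theorem}

\begin{proof}
Let $p_0=1-R+c\,\delta_n$ with $c>0$ fixed. If $c<1$, then
$\E(N_{1-p_0}-k)^+\to\infty$ by Lemma~\ref{lem:bin}, and Theorem~\ref{thm:code}
gives the lower bound.

Now let $c>1$, and suppose that for arbitrarily large $n$ some encoder wins at
every $p\le p_0$. Choose $L$ with $P_L>\Pind$ at $p_0$, and a small $\eps$ with
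$(1-5\eps)c^2>1$. Lemmas~\ref{lem:near} and~\ref{lem:struct} give a point
$x\le R-(1-\eps)c\,\delta_n$ with $\ell(x)=o(1)$ and $\E|Y|/L=o(\sqrt n)$. Take
$J'$, $W$ and $w=o(\sqrt n)$ from Lemma~\ref{lem:rigid}. If $w=0$, only the $n$
symbols in $J'$ involve $\vi_0$, so $P_L\le\Pind$. Hence $w\ge1$.

For $e\in J'$, let $\bar g_e$ be the image of $\Pi g_e$ in $V_0/W$. Any $k$ of
these vectors span $V_0/W$. Otherwise, some $\vi_0\ne\boldsymbol0$, with all
other information blocks zero, would give a codeword of weight at most $n-k$.
Then $1-P\ge p^{n-k}$, while $1-\Pind\le\binom n{k-1}p^{n-k+1}$, so the encoder
would not win at small $p$.

Let $A:=S_x\cap J'$, and let $\nul A$ be the nullity of $(\bar g_e)_{e\in A}$.
Modulo the sum of all shifts of $W$, every symbol involves only one information
block. So $\frac1L\E\dim M(S_x)\ge\E\dim(K_0(S_x)\cap W)+\E[|A|-\nul A]$. The
left-hand side is at most $nx=\E|A|$. By Lemma~\ref{lem:rigid},
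\begin{equation}\label{eq:nul}
\E\nul A\ge\big(x+\tfrac{1-x}3\big)w.
\end{equation}

If $A$ spans $V_0/W$, then $|A|\ge k-w$ and $\nul A=|A|-k+w$. This case
contributes at most $w\,\Prob(N_x\ge k-w)+\E(N_x-k)^+=o(w)$ to $\E\nul A$, by
Lemma~\ref{lem:bin} and $(1-\eps)c>1$.

Let $u$ be the contribution of the non-spanning sets $A$. Such a set extends to
a set of rank $k-w-1$, which has at most $k-1$ elements. Its nullity is thus at
most $w$. Applying this to the closure of $A$, we see that at most $w-\nul A$
elements outside $A$ lie in its span. On the other hand, at least $\nul A$
elements $e\in A$ lie in the span of $A\setminus e$. The event that
$A\setminus e$ spans $\bar g_e$ but not $V_0/W$ is independent of the event
$e\in A$. Summing over $e$ gives $u\le\frac x{1-x}(w-u)$, that is, $u\le xw$.
Therefore $\E\nul A\le(x+o(1))w$, which contradicts \eqref{eq:nul}.
\end{proof}

\subsection{Winning at a Single Erasure Probability}

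\begin{theorem}\label{thm:one}
The supremum of the $p$ at which some $(n,k)$ encoder wins is
\[
1-R+(1+o(1))\sqrt{2R(1-R)\ln(n)/n}.
\]
\end{theorem}

\begin{proof}
Let $\delta=c\,\delta_n$ with $0<c<\sqrt2$ fixed. We use \eqref{eq:code} with
$k_1/n_1=R$ in lowest terms, so that also $k_0/n_0=R$. By Lemma~\ref{lem:bin}
for $(n_0,k_0)$,
\[
\E Z_0-k_1=n^{(1-c^2)/2+o(1)}-n_1\delta>0
\]
for large $n$. Let $\theta\sim\delta/v$ be the parameter in \eqref{eq:tilt} for
$(n_0,k_0)$. Conditioning on $N_0^1$ gives
\[
\frac{\Pind}{\Prob(N_0^0\ge k_0)}\le\E e^{\theta(N_0^1-k_1)}
=\exp\big(-\theta n_1\delta+(1+o(1))\theta^2n_1v/2\big)<1.
\]
By Lemma~\ref{lem:code}, a suitable encoder wins at $p=1-R+\delta$.

Conversely, fix $c>\sqrt2$, and suppose that for arbitrarily large $n$ some
encoder wins at a point with $\delta\ge c\,\delta_n$. Choose $L$ with
$P_L>\Pind$, and a small $\eps$ with $(1-5\eps)c^2>2$. We apply
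Lemma~\ref{lem:far} if $\delta\ge C_R\delta_n$, and Lemma~\ref{lem:near}
otherwise. In both cases, $m[a,b]=o(1)$ for some $[a,b]\subseteq[R/2,R]$.
Lemmas~\ref{lem:struct} and~\ref{lem:rigid} give $w=o(1)$, so $w=0$. Then only
$n$ symbols involve $\vi_0$, and at least $k$ of them must be received. Thus
$P_L\le\Pind$, a contradiction.
\end{proof}

\section{Conclusion}

On the erasure channel, the advantage of memory found in \cite{PMB} can be
extended beyond capacity, and we have determined by how much for time-invariant
linear feedforward encoders of fixed rate. The PUM scheme of \cite{PMB} with MDS
constituents is ahead only while $\Pind>1/2$. The best encoders stay ahead until
$\Pind=n^{-1/2+o(1)}$, and encoders designed for one value of $p$ until
$\Pind=n^{-1+o(1)}$. The upper bounds include (P)UM codes with optimal erasure
decoding. We do not know how much memory, or how large a field, is needed to
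attain them.

\end{document}
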